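\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{algorithm,algcompatible}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{definition}{\bf Definition}
\newtheorem{remark}{\bf Remark}
\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\tw}{\mathrm{tw}}
\newcommand{\app}{\mathrm{app}}
\newcommand{\ex}{\mathrm{ex}}

\title{The Cost of Precision in\\ Stochastic Generalized Belief Propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each message of generalized belief propagation (GBP) is a sum whose cost is a high power of the alphabet size $d$. The stochastic GBP (SGBP) algorithm of Haddadpour et al.\ lowers this power by sampling, and pays a factor $1/\epsilon$ to reach normalized mean-square error $\epsilon$.

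We determine how far this trade-off can be improved for potentials of bounded range. For $\epsilon=d^{-\gamma}$ we attach a weighted treewidth $w(\gamma)$ to every edge of every region graph, and give an unbiased estimator of the message with cost $\tO(d^{w(\gamma)})$. We prove a matching unconditional lower bound for randomized circuits, with arbitrary analytic gates, that do not rely on large cancellations. For unrestricted algorithms, we show that the same estimator combined with the best exact solver has at most twice the optimal exponent.

The factor $1/\epsilon$ turns out to be far from optimal. For plaquettes the cost is $d^2/\sqrt\epsilon$, against $d^3/\epsilon$ for SGBP. For large square blocks, $w(\gamma)$ lies between $\sqrt\gamma$ and $\sqrt{2\gamma}+3$, so the Monte Carlo rate is beaten by an unbounded power.
\end{abstract}

\section{Introduction}
Message passing is a standard way to approximate the marginals of a graphical model. GBP \cite{YFW} is often more accurate than belief propagation (BP) because it works with whole regions of variables. The price is that a message from a region $P$ to its child $R$ takes $d^{|P|}$ operations when evaluated directly.

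There are two established ways to reduce this cost. The first is variable elimination \cite{Dechter}, which is exact and costs $d^{\tw+1}$, where $\tw$ is the treewidth of the sum. The second is sampling. Noorshams and Wainwright \cite{NW} introduced stochastic BP, and Haddadpour, Jafari Siavoshani and Noshad \cite{HJN} extended it to region graphs. Under two topological conditions, an iteration of their SGBP algorithm costs $d^{\eta}$ with $\eta<|P|$. Under a contraction assumption, $O(1/\epsilon)$ iterations give error $\epsilon$.

Many methods combine sampling with elimination, including cutset sampling \cite{BD}, particle BP \cite{IM}, tensor Monte Carlo \cite{Aitchison} and product-form estimators \cite{KCJ}. They reduce the variance, but in the worst case it still decays only inversely with the number of samples. Deterministic algorithms for the related problem of subgraph densities are polynomial in $1/\epsilon$ \cite{FLZ}. Apart from algebraic speed-ups of exact summation, the best general exponent that we know of for one message at error $d^{-\gamma}$ is therefore $\min(|R|+\gamma,\ \tw+1)$. The closest lower bound is due to Komarath, Pandey and Rahul \cite{KPR}. They show that $\tw+1$ is optimal for pairwise sums when the circuit is exact and monotone.

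In this work we find the exponent for every $\gamma$ and every topology. Theorem~\ref{thm:upper} attains an exponent $w(\gamma)$ that can be as small as the square root of the previous one, up to a constant factor. Theorem~\ref{thm:lower} proves that $w(\gamma)$ is optimal in a model that allows randomness, approximation, subtraction and nonlinear gates, but charges for cancellation. Theorem~\ref{thm:ram} treats arbitrary algorithms. None of these results uses a hardness hypothesis, a point of some importance after the reported refutations of the Exponential Time Hypothesis (see \cite{AfterETH}).

Several ingredients are borrowed. The estimator is Smolyak's construction \cite{Smolyak} in its randomized, multi-index form \cite{HNT,GW}. The new step is to evaluate each of its grids with its own elimination order. Unbalanced grids of bounded volume also appear in the reduction from approximate counting to detection in \cite{CEV}. The lower bound starts from parse trees \cite{JS} and their link with tree decompositions \cite{KPR}. The idea that numerical stability can force slow algorithms goes back to Miller \cite{Miller}, and lower bounds that tolerate a small mass of unwanted monomials appear in \cite{CDM}.

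In \S\ref{sec:problem} we state the problem and define $w(\gamma)$. The algorithm and the main results are in \S\ref{sec:alg}, and \S\ref{sec:examples} evaluates $w(\gamma)$ on lattices. The two longer proofs are in the Appendix.

\section{Problem Statement}\label{sec:problem}
\subsection{Notation}
Variables take values in $[d]=\{1,\dots,d\}$, and $\vect x_S=(x_v)_{v\in S}$. For weights $\lambda_v$ we write $\lambda(S)=\sum_{v\in S}\lambda_v$. For alphabet sizes $n_v$ we write $n(S)=\prod_{v\in S}n_v$. The region graph and the parameters $\gamma,K,\rho,\nu$ below are fixed while $d\to\infty$. Constants may depend on them, and $\tO$ also hides a fixed power of $\log d$.

\subsection{Parent-to-Child Update}
Fix an edge $P\to R$ of a region graph, and identify regions with their sets of variables. Put $U=P\setminus R$, $k=|U|\ge1$ and $r=|R|\ge1$. The parent-to-child rule \cite{YFW} sums over $\vect x_U$ a product of potentials, messages and reciprocals of messages. We call all these factors \emph{tables}. Up to a constant that does not affect the beliefs, the rule is
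\begin{equation}\label{eq:update}
m(\vect x_R)=d^{-k}\sum_{\vect x_U}F(\vect x_P),\qquad F(\vect x_P)=\prod_{a=1}^q f_a(\vect x_{S_a}),
\end{equation}
where the scopes $S_a\subseteq P$ cover $U$. All table entries lie in $[1/K,K]$ for some $K>1$. This bound plays the role of the ratio of upper to lower bounds in the error constant of \cite{HJN}.

We use the error measure of \cite{NW,HJN}. A random vector $\hat m$ is \emph{$\epsilon$-accurate} if
\[
\E\|\hat m-m\|_2^2\le\epsilon\|m\|_2^2 .
\]
Throughout, $\epsilon=d^{-\gamma}$ with $\gamma>0$. If $T$ is the set of variables that occur in the message tables, an SGBP iteration costs $O(d^\eta)$, where
\begin{equation}\label{eq:eta}
\eta=\max\{|T|,\ r+|U\setminus T|,\ r+|U\cap T|\}.
\end{equation}
The exponent of SGBP is thus $\eta+\gamma$.

\subsection{Precision Width}
The \emph{update graph} $H$ has vertex set $P$, and is the union of cliques on $S_0=R$ and on $S_1,\dots,S_q$. A tree decomposition of $H$ is a tree of subsets of $P$, called bags, such that each edge lies in a bag and the bags containing any given vertex form a nonempty subtree. Every clique then lies in a bag.

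\begin{definition}
For $\lambda\in[0,1]^P$, let $\tw_\lambda$ be the minimum, over tree decompositions of $H$, of the largest weight $\lambda(B)$ of a bag. The \emph{precision width} is
\[
w(\gamma)=\max\{\tw_\lambda:\ \lambda\in[0,1]^P,\ \lambda(U)\le\gamma\}.
\]
\end{definition}
We may always take $\lambda=1$ on $R$.

\begin{lemma}\label{lem:width}
We have $w(\gamma)\le\min(r+\gamma,\tw(H)+1)$, and $w(\gamma+\delta)\le w(\gamma)+\delta$ for $\delta\ge0$. Moreover, $w(\gamma)=r+\gamma$ if and only if some clique of $H$ contains $R$ and at least $\gamma$ vertices of $U$.
\end{lemma}
\begin{proof}
A bag weighs at most $\lambda(P)$ and at most its cardinality. Lowering the weights by a total of $\delta$ lowers each bag by at most $\delta$. This gives the inequalities.

If $\lambda$ is supported on a clique, then $\tw_\lambda=\lambda(P)$. If its support contains nonadjacent vertices $u,v$, then the bags $P\setminus\{u\}$ and $P\setminus\{v\}$ show that $\tw_\lambda<\lambda(P)$. The last claim follows.
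\end{proof}

\subsection{Circuit Model}
A \emph{circuit} is an acyclic network whose inputs are table entries and which has one output for each $\vect x_R$. Let $g^0$ denote the value of node $g$ when all inputs equal $1$. A gate applies an arbitrary real power series to two earlier nodes:
\[
g=g^0+\sum_{i+j\ge1}c_{ij}(g_1-g_1^0)^i(g_2-g_2^0)^j .
\]
Linear combinations, products, quotients, logarithms and exponentials are examples. The \emph{size} counts the inputs used, the gates and the outputs.

\begin{definition}
Fix $0<\rho\le1-1/K$. Put $\bar g=\rho$ at each input and $\bar g=\sum_{i+j\ge1}|c_{ij}|\,\bar g_1^{\,i}\bar g_2^{\,j}$ at each gate. The \emph{amplification} of the circuit is the maximum of $1$ and the values $\bar g$ at the outputs. It is infinite if any of these series diverges.
\end{definition}
Amplification measures how far an output could move, when the inputs move by $\rho$, if nothing cancelled. Suppose that a circuit uses only products and nonnegative linear combinations. Then, by induction, $\bar g$ is the increase in $g$ when all inputs are raised from $1$ to $1+\rho$. So any weighted average of values of $F$ computed in this way has amplification at most $2^q$.

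A \emph{randomized circuit} of size $s$ and amplification $\beta$ is a random circuit, drawn independently of the tables, that always obeys these two bounds.

\section{Multi-Index Generalized Belief Propagation}\label{sec:alg}
Algorithm~\ref{alg:main} averages $F$ exactly over several random product grids and combines the results with signs. Each grid has only $\tO(1/\epsilon)$ points. If many variables have long lists of values, the others must have short lists, and the short lists provide cheap separators for elimination.

\begin{algorithm}
\caption{Multi-index update for the edge $P\to R$.}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $\ell=\lceil\log_2d\rceil$ and $\tau=\lceil\log_2(3^k(\ell+1)^{2k}K^{2q}/\epsilon)\rceil$.
\STATE For each $v\in U$ and $0\le l<\ell$, independently draw a list of $2^l$ independent uniform symbols. For $l=\ell$, use the whole alphabet. Let $Q_{v,l}$ average $x_v$ over the list of level $l$, and put $Q_{v,-1}=0$.
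\STATE For each $\vect l\in\{0,\dots,\ell\}^U$ with $|\vect l|=\sum_vl_v\le\tau$, compute $Q_{\vect l}F=(\prod_vQ_{v,l_v})F$ for all $\vect x_R$. Use the tree decomposition that is cheapest for these list lengths.
\STATE Return $\hat m=\sum_{|\vect l|\le\tau}\ \sum_{\vect b\in\{0,1\}^U}(-1)^{|\vect b|}\,Q_{\vect l-\vect b}F$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For every $\vect x_R$, the output $\hat m(\vect x_R)$ of Algorithm~\ref{alg:main} is unbiased and has variance at most $\epsilon\,m(\vect x_R)^2$. The algorithm takes $\tO(d^{w(\gamma)})$ operations, and it is a randomized circuit of amplification $\tO(1)$.
\end{theorem}
\begin{proof}
Fix $\vect x_R$, and let $\|\cdot\|$ be the $L^2$ norm under the uniform distribution. Put $\Delta_{v,l}=Q_{v,l}-Q_{v,l-1}$ and $\Delta_{\vect l}=\prod_v\Delta_{v,l_v}$. Then $\hat m=\sum_{|\vect l|\le\tau}\Delta_{\vect l}F$. Since $Q_{v,\ell}$ is the exact average, telescoping gives
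\[
m-\hat m=\sum_{|\vect l|>\tau}\Delta_{\vect l}F .
\]
We have $\E\Delta_{v,l}=0$ for $l\ge1$, and different variables use independent lists. Hence every term on the right has mean zero.

For a function $g$ of one variable, $\E(\Delta_{v,0}g)^2=\|g\|^2$. For $l\ge1$, $\Delta_{v,l}g$ is a difference of two independent unbiased averages, so its second moment is at most $(2^{-l}+2^{1-l})\|g\|^2$. Applying these bounds to one variable at a time, conditionally on the other lists, gives $\E(\Delta_{\vect l}F)^2\le3^k2^{-|\vect l|}\|F\|^2$. Also $\|F\|^2\le m\max F\le K^{2q}m^2$. There are at most $(\ell+1)^k$ terms, so
\[
\E(m-\hat m)^2\le(\ell+1)^{2k}3^k2^{-\tau}K^{2q}m^2\le\epsilon m^2 .
\]

Now fix $\vect l$ with $|\vect l|\le\tau$. Let $n_v\le\min(d,2^{l_v})$ be the list lengths, put $n_v=d$ on $R$, and set $\lambda_v=\log_dn_v$. Then $\lambda(U)\le\gamma+O(\log\log d/\log d)$. Root an optimal decomposition at a bag containing $R$, assign each table to a bag containing its scope, and sum out $U$ from the leaves upwards. This costs $O(\max_Bn(B))=O(d^{\tw_\lambda})$, which is $\tO(d^{w(\gamma)})$ by Lemma~\ref{lem:width}. There are $\tO(1)$ choices of $\vect l$.

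Finally, each $Q_{\vect l}F$ is an average computed without subtraction. The amplification is therefore at most $2^{q+k}(\ell+1)^k$.
\end{proof}

By Lemma~\ref{lem:width}, the algorithm beats the Monte Carlo cost $d^r/\epsilon$ by a power of $d$ unless $R$ extends to a clique with at least $\gamma$ further vertices. It also beats SGBP whenever SGBP samples at all. In that case $U\cap T\ne\varnothing$, so \eqref{eq:eta} gives $\eta+\gamma\ge w(\gamma)+1$.

\subsection{Optimality of the Exponent}
\begin{theorem}\label{thm:lower}
Suppose that a randomized circuit of size $s$ and amplification $\beta$ is $d^{-\gamma}$-accurate for \eqref{eq:update} on all tables with entries in $[1-\rho,1+\rho]$. Then
\[
s\,\beta=\Omega\!\left(d^{w(\gamma)}/(\log d)^{2q}\right).
\]
\end{theorem}
Together with Theorem~\ref{thm:upper}, this shows that the least size of an accurate circuit of amplification $d^{o(1)}$ is $d^{w(\gamma)\pm o(1)}$. Since $\rho$ may be any small constant, the bound holds for arbitrarily weak interactions. For ordinary pairwise BP, $H$ is a single edge and $w(\gamma)=1+\gamma$ for $\gamma\le1$. So the cost $d/\epsilon$ of stochastic BP is optimal in this model, although the cost of SGBP is not.

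\begin{remark}\label{rem:adapt}
SGBP chooses its sampling distribution after seeing the messages. To cover such schemes, freeze the message tables at $1$ and apply Theorem~\ref{thm:lower} to the remaining tables. For the plaquettes and blocks of \S\ref{sec:examples} this does not change $H$, so the bound is the same. Remark~\ref{rem:norm} in the Appendix treats normalized messages.
\end{remark}

The factor $\beta$ cannot be removed. A plaquette message is a product of three $d\times d$ matrices. Strassen's algorithm computes it exactly with $O(d^{2.81})$ gates, whereas $w(2)=3$. Unrestricted algorithms must therefore be compared with the best exact solver, whatever that is.

Consider randomized word-RAM algorithms with random access to the tables, and take $K=2$. Let $\app(\gamma)$ be the infimum of the $c$ such that a $d^{-\gamma}$-accurate message can be computed in time $O(d^c)$. Here the entries are given with $\lceil(\gamma+1)\log_2d\rceil$ binary places.

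Let $\ex(\gamma)$ be the corresponding infimum for the following exact problem. The input consists of $d$, alphabet sizes $n_v\le d$ with $n(U)\le d^\gamma$, and $0/1$ tables $g_a$ with scopes $S_a$. The output is the list of all sums $Z(\vect y_R)=\sum_{\vect y_U}\prod_ag_a(\vect y_{S_a})$, and it must be correct with probability at least $2/3$.

\begin{theorem}\label{thm:ram}
For every update and every $\gamma>0$,
\[
\tfrac12\ex(\gamma)\le\ex(\gamma/2)\le\app(\gamma)\le\ex(\gamma)\le w(\gamma).
\]
The bound $\app(\gamma)\le\ex(\gamma)$ is obtained by using an exact solver in Step 3 of Algorithm~\ref{alg:main}.
\end{theorem}
Thus no algorithm, however it adapts to the data, improves on the exponent of this combination by more than a factor of two. Theorems~\ref{thm:lower} and~\ref{thm:ram} are proved in the Appendix.

\subsection{The Overall Complexity}
Let $\Upsilon$ apply \eqref{eq:update} on all edges. It may also divide each message by its mean and apply damping. As in \cite{HJN}, we assume a contraction, but only on a box.

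\begin{corollary}
Let $\mathcal K$ be the set of message vectors with entries in $[1/K,K]$. Suppose that $\vect m^*\in\mathcal K$ and $0<\nu<2$ satisfy
\[
\|\Upsilon(\vect m)-\vect m^*\|_2\le(1-\nu/2)\|\vect m-\vect m^*\|_2\qquad(\vect m\in\mathcal K).
\]
Then a $d^{-\gamma}$-accurate estimate of $\vect m^*$ can be computed with $\tO(\sum_{P\to R}d^{w_{PR}(\gamma)})$ operations, where $w_{PR}$ is the precision width of the edge $P\to R$.
\end{corollary}
\begin{proof}
Start in $\mathcal K$. In each round, run Algorithm~\ref{alg:main} on every edge with accuracy $\epsilon'$ and clip its output to $[K^{-q},K^q]$. Then normalize and damp as $\Upsilon$ does, and project onto $\mathcal K$.

Clipping and projection do not increase the error. On the clipped range, division by the mean is Lipschitz in $\ell_2$ with a constant independent of $d$. The normalized root-mean-square error therefore satisfies $e_0\le K^2$ and
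\[
e_{t+1}\le(1-\nu/2)e_t+C\sqrt{\epsilon'}.
\]
Take $\epsilon'=(\nu/4C)^2\epsilon$. After $O(\log d)$ rounds, $e_t\le\sqrt\epsilon$.
\end{proof}

Our lower bounds concern a single update, and we do not claim that this iteration is optimal on every region graph. The results are also asymptotic in $d$: the hidden logarithmic factors grow with the size of the regions.

\section{Examples}\label{sec:examples}
Both examples use a nearest-neighbour pairwise model on a box in $\mathbb Z^D$, with $D\ge2$.

\subsection{Plaquettes and Cubes}
Let $P$ be a unit cube and $R$ one of its facets, so that $k=r=2^{D-1}$. In the Kikuchi region graph, every other facet of an interior cube receives a message, and every scope lies in a facet. So $H$ is the complete graph minus the antipodal pairs. For $D=2$ the edge potentials and $R$ already give this graph. We claim that
\[
w(\gamma)=k+(1-1/k)\gamma\qquad(0<\gamma\le k).
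\]

Take $\lambda=1$ on $R$. If $u\in U$ has antipode $u'\in R$, then the bags $P\setminus\{u\}$ and $P\setminus\{u'\}$ give $\tw_\lambda\le\lambda(P)-\lambda_u$. Conversely, in any decomposition the pairs that share a bag form a chordal graph. Two missing antipodal pairs would span a chordless four-cycle. So at most one pair is missing, and some set $P\setminus\{u\}$ with $u\in U$ lies in a bag. Hence $\tw_\lambda=\lambda(P)-\max_{u\in U}\lambda_u$. This is largest when $\lambda=\gamma/k$ on $U$, which proves the claim.

The case $D=2$ is the $3\times3$ grid example of \cite{HJN}. For $\epsilon\ge d^{-2}$, SGBP costs $d^3/\epsilon$, elimination costs $d^3$, and plain sampling costs $d^2/\epsilon$. The optimum in our model is $d^2/\sqrt\epsilon$, up to logarithms.

\subsection{Large Blocks}
Partition the box into blocks of side $L$. The top regions are the blocks and the lattice edges between blocks, and their children are the single sites that they share. For a message from a block, $r=1$ and $H$ is the grid $[L]^D$.

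\begin{corollary}
For $D=2$ and $4\le\gamma\le L^2$,
\[
\sqrt\gamma\le w(\gamma)\le\sqrt{2\gamma}+3 .
\]
For every $D$ and $1\le\gamma\le L^D$, we have $w(\gamma)=\Theta(\gamma^{1-1/D})$, with constants depending only on $D$.
\end{corollary}
\begin{proof}
For the lower bounds, put weight $1$ on a subgrid of side $t=\lfloor\gamma^{1/D}\rfloor$. Its treewidth is $t$ when $D=2$ and $t\ge2$. In general its decompositions have a bag of size $\Omega(t^{D-1})$, by the vertex-isoperimetric inequality for grids \cite{BL}.

For the upper bound with $D=2$, fix $\lambda$ and let $j=\lceil\sqrt{\gamma/2}\rceil$. Classify the sites $(i_1,i_2)$ by $i_1+i_2$ modulo $2j$. Some class has weight at most $\gamma/(2j)$ in $U$. Put that class and $R$ in every bag.

The remaining sites form mutually nonadjacent strips of at most $2j-1$ consecutive diagonals. On a strip, the integer $\varphi=ji_1-(j-1)i_2$ is injective, because $2\varphi=(2j-1)(i_1-i_2)+(i_1+i_2)$. It changes by at most $j$ along an edge. Windows of $j+1$ consecutive values of $\varphi$ therefore decompose the strip, and
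\[
\tw_\lambda\le\gamma/(2j)+j+2\le\sqrt{2\gamma}+3 .
\]

For general $D$, let $j=\lceil\gamma^{1/D}\rceil$. For each of the first $D-1$ coordinates, put the lightest residue class modulo $j$ in every bag, together with $R$. What remains is a union of tubes with cross-section at most $(j-1)^{D-1}$. Sweeping each tube in lexicographic order gives
\[
\tw_\lambda\le(D-1)\gamma/j+(j-1)^{D-1}+2\le D\gamma^{1-1/D}+2 .\qedhere
\]
\end{proof}

A message from a square block thus costs $\tO\big(d^3\exp\sqrt{2\ln d\,\ln(1/\epsilon)}\,\big)$. At $\gamma=L$, sampling and elimination both have exponent $L+1$, and SGBP has exponent above $(L-2)^2$ because $T$ contains no interior site. Algorithm~\ref{alg:main} has exponent at most $\sqrt{2L}+3$.

\appendix[Proofs]
We first prove a trade-off for monotone circuits that may produce arbitrary unwanted monomials.

Fix alphabet sizes $n_v$ for $v\in P$, and let $Y=\prod_{v\in P}[n_v]$. Let $W$ be the minimum, over tree decompositions of $H$, of $\max_Bn(B)$. For $0\le a\le q$, take a table $z_a$ of indeterminates indexed by $\vect y_{S_a}$. A polynomial has \emph{type} $A\subseteq\{0,\dots,q\}$ if each of its monomials has exactly one factor from each table in $A$ and no other factors.

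In a \emph{typed circuit}, the inputs are indeterminates. Each gate is either a nonnegative linear combination of nodes of one type, or a product of two nodes of disjoint nonempty types. We write $G[\vect y]$ for the coefficient of $\prod_{a=0}^qz_a(\vect y_{S_a})$ in $G$, and $G(\vect1)$ for the sum of all coefficients.

\begin{lemma}\label{lem:mass}
Let a typed circuit with $s'$ nodes compute $G$ of type $\{0,\dots,q\}$. Suppose that $G[\vect y]\ge\theta/|Y|$ for at least half of all $\vect y\in Y$, where $0<\theta\le1$. Then
\[
s'\max\{1,G(\vect1)\}\ge\theta W/(4q).
\]
\end{lemma}
\begin{proof}
At least half of the entries of each table must be inputs. So if some $n(S_a)\ge W$, then $s'\ge W/2$ and we are done. Assume that $n(S_a)<W$ for all $a$.

Consider a product gate $g=g_1g_2$. Let $A_1,A_2$ be the types of its arguments, let $A_3$ be the set of remaining tables, and put $V_i=\bigcup_{a\in A_i}S_a$. Let $B_g$ be the set of variables that lie in at least two of $V_1,V_2,V_3$. Call $g$ \emph{heavy} if $n(B_g)\ge W$.

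A parse tree is obtained by descending from the output, keeping both arguments of each product and one argument of each sum. Its term is the product of its leaves and coefficients, and $G$ is the sum of all these terms. Since the arguments of a product have disjoint types, no gate occurs twice in a parse tree.

After its sums are suppressed, a parse tree is a binary tree with $q$ product gates and one leaf for each table. Give leaf $a$ the bag $S_a$, and gate $g$ the bag $B_g$. Then $v\in B_g$ exactly when $g$ lies on a path between two leaves whose scopes contain $v$. These bags therefore form a tree decomposition of $H$, and so every parse tree contains a heavy gate.

Let $T_g$ be the sum of the terms of all parse trees that contain $g$. Coefficient by coefficient,
\begin{equation}\label{eq:cover}
G\le\sum_{g\text{ heavy}}T_g\le qG .
\end{equation}
The two subtrees below $g$ and the rest of the tree can be chosen independently. So $T_g=g_1g_2g_3$, where $g_3$ has type $A_3$ and nonnegative coefficients. Hence $T_g[\vect y]=\prod_{i=1}^3\alpha_i(\vect y_{V_i})$, where $\alpha_i$ lists the relevant coefficients of $g_i$. Distinct values of $\vect y_{V_i}$ give distinct monomials of $g_i$, so $\prod_i\|\alpha_i\|_1\le T_g(\vect1)$.

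Each variable outside $B_g$ belongs to exactly one $V_i$. Let $\alpha_i'$ be $\alpha_i$ summed over these variables. By Cauchy--Schwarz,
\[
\sum_{\vect y}\sqrt{T_g[\vect y]}\le\sqrt{|Y|/n(B_g)}\ \sum_{\vect y_{B_g}}\sqrt{\alpha_1'\alpha_2'\alpha_3'} .
\]
Fix the value $u$ of the variables common to all three $V_i$. Every other variable of $B_g$ lies in exactly two of them. The rest of the last sum is therefore $\mathrm{tr}(M_1^uM_2^uM_3^u)$, where the matrix $M_i^u$ has entries $\sqrt{\alpha_i'}$. Moreover,
\[
\sum_u\mathrm{tr}(M_1^uM_2^uM_3^u)\le\sum_u\prod_i\|M_i^u\|_F\le\prod_i\Big(\sum_u\|M_i^u\|_F^2\Big)^{1/2}=\prod_i\|\alpha_i\|_1^{1/2}.
\]
Thus $\sum_{\vect y}\sqrt{T_g[\vect y]}\le\sqrt{|Y|\,T_g(\vect1)/W}$ for every heavy $g$. Using \eqref{eq:cover}, subadditivity of the square root, and Cauchy--Schwarz over the gates, we obtain
\[
\tfrac12\sqrt{\theta|Y|}\le\sum_{\vect y}\sqrt{G[\vect y]}\le\sqrt{|Y|/W}\sum_{g\text{ heavy}}\sqrt{T_g(\vect1)}\le\sqrt{|Y|\,s'q\,G(\vect1)/W}.
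\]
Squaring proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume that $d$ is large and that $\beta\le d^{|P|}$.

\emph{Step 1: coarsening the alphabets.} Let $\Lambda=C_1(\log d)^{2q}$, with $C_1$ chosen below. Take $\lambda$ attaining $w(\gamma)$, with $\lambda=1$ on $R$. Lower it on $U$, by at most $\log_d\Lambda$ in total, to get $\lambda'\ge0$ with $\lambda'(U)\le\gamma-\log_d\Lambda$. Set $n_v=\lfloor d^{\lambda_v'}\rfloor$ and $N=n(U)$. Then
\begin{equation}\label{eq:NW}
N\le\frac1{\epsilon\Lambda},\qquad|Y|=d^rN,\qquad W\ge\frac{d^{w(\gamma)}}{2^k\Lambda}.
\end{equation}
Split the alphabet of $v$ into $n_v$ classes, each of size at least $d/(2n_v)$. Let $y_v$ be the class of $x_v$, so that $\vect y_R=\vect x_R$. Substitute
\[
f_a(\vect x_{S_a})=1+z_a(\vect y_{S_a})\qquad(1\le a\le q).
\]
Each output becomes a power series in $z$. Weight each nonconstant monomial by $\rho$ to the power of its degree. The weighted $\ell_1$ norm of the coefficients is submultiplicative, so by induction it is at most $\bar g$ at each node $g$. It is thus at most $\beta$ for each output, and at most $2^q$ for $m(\vect x_R)$.

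Let $p(\vect y)$ and $\hat p(\vect y)$ be the coefficients of $\prod_{a=1}^qz_a(\vect y_{S_a})$ in $m(\vect y_R)$ and $\hat m(\vect y_R)$. For fixed $\vect y_R$ these monomials are distinct, because the scopes cover $U$. The class sizes give $p(\vect y)\ge2^{-k}/N$.

\emph{Step 2: accurate values force accurate coefficients.} Choose an integer $J=O(\log d)$ with $2^{-J}(\beta+2^q)\le\sqrt\epsilon$, and let $I=[-\rho/2,\rho/2]$. Bernstein's inequality states that $|h'(0)|\le(2J/\rho)\max_I|h|$ for every polynomial $h$ of degree at most $J$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\mu$ on $I$ with total variation $\|\mu\|\le2J/\rho$ such that $\int h\,d\mu=h'(0)$ for all these $h$.

Let $\sigma_1,\dots,\sigma_q$ be tables of independent uniform signs, and let $\vect x_R$ be uniform. For $\vect t\in I^q$, let $\xi(\vect t)$ be the value of $\hat m(\vect x_R)-m(\vect x_R)$ at $z_a=t_a\sigma_a$. Let $\xi_*$ be the coefficient of $t_1\cdots t_q$ in $\xi$.

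Among the monomials of degree at most $J$ in each $t_a$, integration against $\mu^{\otimes q}$ annihilates all but $t_1\cdots t_q$. The terms of higher degree total at most $2^{-J}(\beta+2^q)$ in absolute value on $I^q$. Hence
\[
\Big|\xi_*-\int\xi\,d\mu^{\otimes q}\Big|\le\|\mu\|^q\sqrt\epsilon .
\]
Since $m\le2^q$, accuracy gives $\E\,\xi(\vect t)^2\le4^q\epsilon$ for each $\vect t$. Minkowski's inequality then gives $\E\,\xi_*^2\le C_2\epsilon(\log d)^{2q}$, where $C_2$ does not depend on $C_1$.

Now $\xi_*$ is the part of type $\{1,\dots,q\}$ of the error, evaluated at $\sigma$. Distinct monomials of this type are orthonormal functions of $\sigma$. Therefore
\[
\E\ d^{-r}\sum_{\vect y\in Y}(\hat p(\vect y)-p(\vect y))^2\le C_2\epsilon(\log d)^{2q}.
\]
Fix a realization of the circuit that satisfies this bound. By \eqref{eq:NW}, the number of $\vect y$ with $\hat p(\vect y)<2^{-k-1}/N$ is at most
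\[
4^{k+1}N^2d^rC_2\epsilon(\log d)^{2q}\le4^{k+1}(C_2/C_1)|Y| .
\]
Take $C_1=2\cdot4^{k+1}C_2$. Then $\hat p(\vect y)\ge2^{-k-1}/N$ for at least half of all $\vect y$.

\emph{Step 3: passing to a typed circuit.} For an input $g=1+z$, put $g^+=z$. For a gate, put $g^+=\sum_{i+j\ge1}|c_{ij}|(g_1^+)^i(g_2^+)^j$. By induction, $g^+$ has no constant term, its coefficients dominate the absolute values of those of $g-g^0$, and $g^+(\rho\vect1)=\bar g$.

For nonempty $A\subseteq[q]$, let $g^A$ be the part of $g^+$ of type $A$. At a gate,
\[
g^A=\sum_{1\le i+j\le|A|}|c_{ij}|\sum_{(A_1,\dots,A_{i+j})}g_1^{A_1}\cdots g_1^{A_i}\,g_2^{A_{i+1}}\cdots g_2^{A_{i+j}},
\]
where the inner sum runs over ordered partitions of $A$ into nonempty sets. This formula has bounded size. After deleting zero nodes, we get a typed circuit with $O(s)$ nodes for all the $g^A$. Since $s\ge d^r$, a typed circuit with $O(s)$ nodes also computes
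\[
G=d^{-r}\sum_{\vect y_R}z_0(\vect y_R)\,\hat m(\vect y_R)^{[q]} .
\]
We have $G(\vect1)\le\rho^{-q}\beta$. By Step 2, $G[\vect y]\ge2^{-k-1}/|Y|$ for at least half of all $\vect y$. Lemma~\ref{lem:mass} gives $s\beta=\Omega(W)$, and \eqref{eq:NW} completes the proof.
\end{proof}

\begin{remark}\label{rem:norm}
Suppose that $H[U]$ is connected and that some scope meets both $U$ and $R$. Then Theorem~\ref{thm:lower} also holds when the target is $m$ divided by its mean.

To see this, freeze at $1$ the tables that do not meet $U$. Join the others by a spanning tree in which adjacent tables share a variable of $U$. For each tree edge, attach a sign to such a shared variable, and multiply both tables $z_a$ by that sign. Attach one further sign to a variable of $R$ that occurs in one of these tables, and multiply that one table by it. Realize the signs by splitting each class evenly, and set $z_a=0$ on leftover symbols. This costs a constant factor in each $n_v$.

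Averaging over the signs annihilates the product of any nonempty proper subset of the $z_a$, and the full product is odd in the last sign. So $m$ has mean exactly $1$ on these inputs. The proof now applies to one output for each class tuple, chosen with last sign $+1$. These outputs are a constant fraction of all outputs.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:ram}]
An exact instance with parameters $(d,\gamma)$ is also an instance with parameters $(d^2,\gamma/2)$. This gives the first inequality. Variable elimination gives the last.

For the third, run Algorithm~\ref{alg:main} with accuracy $\epsilon/2$ and expand the tables in binary. By multilinearity, Step 3 reduces to $\tO(1)$ instances with $0/1$ tables and $n(U)=\tO(d^\gamma)$. They are admissible for a parameter $d'=\tO(d)$. Repeating the solver $O(\log d)$ times makes the total failure probability $o(\epsilon)$. After the output is clipped to $[2^{-q},2^q]$, failures contribute $o(\epsilon)$ to the normalized error.

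For the second inequality, take an exact instance with $N=n(U)\le d^{\gamma/2}$. Put $d'=\lceil d(\log d)^C\rceil$ with $C\gamma/2>q$, and pad the alphabets of $R$ to size $d'$. Since $0\le Z\le N$, the Chinese remainder theorem reduces the task to finding $Z$ modulo each prime $p$ up to $O(\log d)$.

Accuracy controls only the average error over $\vect y_R$, so we first randomize the instance, as in \cite{BLR}. Write each table, independently, as the sum modulo $p$ of two tables that are each uniformly random. Their entries can be generated when first read. Then $Z$ is a sum modulo $p$ of the answers to $2^q$ instances, each with independent uniform entries in $\{0,\dots,p-1\}$. In each instance, permute the alphabets of $R$ at random. Any fixed $\vect y_R$ moves to a uniform position that is independent of the permuted tables.

Let $g'_a$ be the tables of one such instance, and let $Z'$ be its integer answer. For $v\in U$, represent each value of $y_v$ by $\lfloor d'/n_v\rfloor$ symbols of $[d']$, and extend the tables by zero on leftover symbols. Let $p'$ be the power of two in $[p,2p)$. For $A\subseteq[q]$, let $m_A$ be the message with $f_a=1+g'_a/p'$ for $a\in A$, and $f_a=1$ otherwise. Inclusion--exclusion gives
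\[
\sum_{A\subseteq[q]}(-1)^{q-|A|}m_A=\kappa Z',\qquad
\kappa=(p')^{-q}\prod_{v\in U}\frac{\lfloor d'/n_v\rfloor}{d'}\ge\frac1{(2p)^q2^kN}.
\]
Estimate each $m_A$ with accuracy $(d')^{-\gamma}$. At a uniform position, the root-mean-square error of the left side is at most $4^q(d')^{-\gamma/2}=o(\kappa)$. Dividing by $\kappa$ and rounding thus recovers $Z'$ there with probability $1-o(1)$.

Consequently each fixed $Z(\vect y_R)\bmod p$ is found with probability $1-o(1)$. Entrywise majority over $O(\log d)$ repetitions finds all entries, for all primes, with probability at least $2/3$. The reduction makes $\tO(1)$ calls with alphabet size $\tO(d)$, and each simulated table access costs $\tO(1)$. The remaining work is $\tO(d^r)$, and $\app(\gamma)\ge r$ because the output must be written. Hence $\ex(\gamma/2)\le\app(\gamma)$.
\end{proof}

\end{document}
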